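\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\B}{\mathbb{B}}

\title{Nonparametric Sequential Change-point Detection for Compositional Time Series under the Optimal Strong Mixing Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monitoring a time series for distributional changes relies on the weak convergence of its sequential empirical process. Under strong mixing, the standard condition is $\alpha(k)=O(k^{-1-\eta})$ for some $\eta>0$. In this work, we prove that $\sum_k\alpha(k)<\infty$ is enough in every dimension, and we obtain a maximal inequality without logarithmic factors. We use these results to strengthen the monitoring theorems of Liu and Andrews for the generalized Beta AR($p$) model. The exogenous variable only needs to be stationary with summable mixing coefficients. The whole distribution function is monitored in place of a finite grid, and the horizon may be infinite. With a threshold computed from the initial observations, the test has exact asymptotic level and its power converges to one. The mixing condition cannot be weakened: for every nonsummable rate, there is an exogenous variable mixing at least that fast for which the false alarm probability converges to one at every fixed threshold.
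\end{abstract}

\section{Introduction}

Cumulative sum (CUSUM) charts, introduced in \cite{page}, signal a change when accumulated deviations from the in-control behavior become large. In the framework of \cite{chu}, the in-control behavior is learned from $m$ initial observations, and the false alarm probability is controlled as $m\to\infty$. Charts for distributional changes compare empirical cumulative distribution functions (CDFs). In \cite{kv}, the authors study close-end charts of this type, with a bootstrap justified under polynomial mixing rates. Open-end charts using finitely many points of the CDF are developed in \cite{hkv}. More recent procedures include the two-window charts of \cite{twin} and the methods for data in metric spaces in \cite{bht} and \cite{zks}.

A chart that uses the whole CDF requires a limit theorem for the empirical process in the supremum norm. For strongly mixing data, the required rate was lowered in a series of works, including \cite{yoshihara} and \cite{shaoyu}. In \cite[Chapter 7]{rio}, the author reaches $\alpha(k)=O(k^{-1-\eta})$, and in \cite{bucher} this is extended to the sequential process. At a single point of the CDF, $\sum_k\alpha(k)<\infty$ suffices. Summability also suffices for the whole empirical CDF if the coefficients of absolute regularity are used \cite{rio98}. However, strong mixing does not imply absolute regularity \cite{bradley}, and the coupling behind that result is then unavailable. To our knowledge, the case of summable strong mixing coefficients has remained open. The recent preprint \cite{recent} treats weighted multivariate empirical processes of strongly mixing data and retrospective change-point tests. We have not compared its hypotheses with ours in detail, and we do not use it.

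Compositional time series record proportions of a whole. In \cite{la24}, the authors propose the generalized Beta AR($p$) model with exogenous variables for such data. In \cite{la}, they develop a nonparametric close-end test based on a fixed finite grid, derive its null limit (Theorem 3.2 there), and prove that its power converges to one when the change is visible on the grid (Theorem 4.1 there). Their exogenous variable is a bounded, geometrically ergodic Markov process with a continuous transition density. In this work, we replace these requirements by summable strong mixing, remove the grid and the finite horizon, and show that the resulting mixing condition is optimal. The main step is to close the gap described above, for general stationary sequences.

In Section 2, we show that the model inherits summable mixing from its exogenous variable. In Section 3, we state the empirical process theorem and derive the null limit and the threshold. In Section 4, we study the power. In Section 5, we apply the results to an exogenous variable with persistent regimes, which shows that summability is necessary.

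\section{Generalized Beta AR($p$) Model}
\subsection{Model Specification}

Let $\{W_t\}_{t\in\mathbb Z}$ be a sequence of exogenous random vectors. Given this whole sequence and $\{X_s:s<t\}$, the observation $X_t$ has the law
\begin{equation}\label{model}
\mathrm{Beta}(\tau\mu_t,\tau(1-\mu_t)),\qquad
\log\frac{\mu_t}{1-\mu_t}=\varphi_0+\sum_{i=1}^p\varphi_i\mathcal A(X_{t-i})+\sum_{j=0}^q\phi_j^TW_{t-j}.
\end{equation}
Here $p\ge1$, $\tau>0$, and the link $\mathcal A$ is bounded and measurable.

For two $\sigma$-fields, let $\alpha(\mathcal G,\mathcal H)=\sup\{|P(G\cap H)-P(G)P(H)|:G\in\mathcal G,H\in\mathcal H\}$. The strong mixing coefficients of a sequence $\{Y_t\}$ are
\[
\alpha_Y(k)=\sup_s\alpha\big(\sigma(Y_t:t\le s),\sigma(Y_t:t\ge s+k)\big),\qquad k\ge1.
\]

\begin{assumption}\label{asW}
The process $\{W_t\}$ is strictly stationary and $\sum_k\alpha_W(k)<\infty$.
\end{assumption}

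\begin{remark}
No Markov property, density, bound or moment is required. The setting of \cite{la} is a special case. There, $\{W_t\}$ mixes exponentially fast \cite[Theorem 3.7]{bradley}. Its transitions do not depend on $\{X_t\}$, so conditioning on its future values does not alter (\ref{model}).
\end{remark}

\subsection{Stationarity and Mixing}

\begin{theorem}\label{thmodel}
Under Assumption \ref{asW}, model (\ref{model}) has a solution on $\mathbb Z$, which is unique in law. It is strictly stationary, and $\sum_k\alpha_X(k)<\infty$.
\end{theorem}

See Appendix 1 for the proof. It is a regeneration argument. Related couplings are used in \cite{truquet} to transfer mixing from covariates to discrete-valued series.

\section{Nonparametric Change-point Detection and the Asymptotic Results under the Null Hypothesis}
\subsection{Close-end and Open-end Monitoring Procedures}

Fix $d\ge1$. We monitor $V_t=(X_t,\dots,X_{t-d+1})$, whose stationary CDF is denoted by $F_0$. The choice in \cite{la} is $d=1$. A larger $d$ also reveals changes in serial dependence. Fix $N\in(0,\infty]$, and let $I=(1,N+1]$ if $N<\infty$ and $I=(1,\infty)$ otherwise. Monitoring takes place at the times $k$ with $k/m\in I$.

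\begin{assumption}\label{astrain}
The initial observations $V_1,\dots,V_m$ come from the stationary solution of (\ref{model}).
\end{assumption}

The null hypothesis $H_0$ states that the whole sequence comes from this solution.

\subsection{The Design of the Test Statistic}

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the supremum norm over $x\in\mathbb R^d$. Let $\hat F_{1:k}$ be the empirical CDF of $V_1,\dots,V_k$. Define
\[
S_k(x)=\sum_{t=1}^k\{\one(V_t\le x)-F_0(x)\},\qquad \B_m(s,x)=\frac{S_{\lfloor ms\rfloor}(x)}{\sqrt m}.
\]
For $s=k/m\in I$, we use the CUSUM and the weight function of \cite{la}:
\[
D_m(s,x)=\frac{k}{\sqrt m}\{\hat F_{1:k}(x)-\hat F_{1:m}(x)\}=\B_m(s,x)-s\B_m(1,x),
\]
\[
\rho(s)=\max\{(s-1)^{-\gamma}s^{\gamma-1},\delta\}.
\]
Here $0\le\gamma<1/2$ and $\delta\ge0$, with $\delta=0$ if $N=\infty$. The test statistic is
\[
T_m=\sup_{k:\,k/m\in I}\rho(k/m)\,\|D_m(k/m,\cdot)\|_*.
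\]
An alarm is raised as soon as a term of this supremum exceeds the threshold. We consider two choices of $\|\cdot\|_*$. The \emph{full statistic} uses $\|f\|_*=\|f\|$. The \emph{grid statistic} uses $\|f\|_*^2=f(\bm x)^T\bm Af(\bm x)$, where $f(\bm x)$ lists the values of $f$ on a finite grid $\bm x$ and $\bm A$ is positive definite. For $d=1$ and $N<\infty$, the square of the grid statistic is the statistic of \cite{la}.

\subsection{Asymptotic Results under the Null Hypothesis}

We first recall the scalar results of \cite{dmr94} and \cite{rio95}, in the bounded case.

\begin{proposition}\label{scalar}
Let $\{Y_t\}$ be real, bounded, centered and strictly stationary, with $\sum_k\alpha_Y(k)<\infty$. Then $\sigma^2=\sum_{t\in\mathbb Z}\Cov(Y_0,Y_t)$ converges absolutely. The process $m^{-1/2}\sum_{t=1}^{\lfloor ms\rfloor}Y_t$ converges weakly on compact intervals to a Brownian motion with variance $\sigma^2\ge0$. Almost surely, $\limsup_n|\sum_{t=1}^nY_t|/\sqrt{2n\log\log n}=\sigma$.
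\end{proposition}

The next theorem shows that taking the supremum over $x$ requires no additional mixing. It does not use model (\ref{model}).

\begin{theorem}\label{themp}
Let $\{V_t\}$ be any strictly stationary sequence in $\mathbb R^d$ with CDF $F_0$ and continuous marginal CDFs. Suppose that $\Lambda:=1+8\sum_{k\ge1}\alpha_V(k)<\infty$. Put
\[
\Gamma(x,z)=\sum_{t\in\mathbb Z}\Cov(\one(V_0\le x),\one(V_t\le z)).
\]
(a) There is a constant $C_d$, depending only on $d$, such that for all $n\ge1$,
\[
E\max_{k\le n}\|S_k\|^2\le C_d\Lambda n.
\]
(b) For every $R<\infty$, $\B_m$ converges weakly in $\ell^\infty([0,R]\times\mathbb R^d)$ to a tight centered Gaussian process $\B_C$ with uniformly continuous paths and covariance $\min(s,s')\Gamma(x,z)$.

\noindent(c) Almost surely, $\limsup_n\|S_n\|/\sqrt{2n\log\log n}=\sup_x\Gamma(x,x)^{1/2}$.
\end{theorem}

Part (b) strengthens Theorem 1 of \cite{bucher}, on which \cite{la} relies. Part (a) removes the factor of order $\log^2n$ from the bound for $d=1$ in \cite[Proposition 7.1]{rio}.

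The proof occupies Appendices 2 and 3. We first rescale the coordinates so that thin slabs have small long-run variance. We then chain over finer and finer grids, using longer and longer time blocks, and discard a block when too many of its observations fall in one slab. The dependence between the remaining blocks is bounded for all cells of a partition at once, so no coupling is needed. Several ingredients have predecessors. Random signs are used to sum covariances over a partition in \cite[Chapter 7]{rio}. Variances are dominated by a modified measure, under absolute regularity, in \cite{viennet}. Truncation along a chain is used in \cite{ossiander}, and level-dependent block lengths in \cite{dmr95}.

Let $D_C(s,x)=\B_C(s,x)-s\B_C(1,x)$ and $T=\sup_{s\in I}\rho(s)\|D_C(s,\cdot)\|_*$. Our main monitoring result is the following.

\begin{theorem}\label{thnull}
Suppose Assumptions \ref{asW}--\ref{astrain} and $H_0$ hold. For every $d\ge1$, $N\in(0,\infty]$ and $\gamma\in[0,1/2)$, and for both the full and the grid statistic, $T$ is finite almost surely and
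\begin{equation}\label{null}
\lim_{m\to\infty}P(T_m\le c)=P(T\le c)\qquad\text{for every }c>0.
\end{equation}
The limit is unchanged if $\bm x$ and $\bm A$ are replaced by consistent estimators.
\end{theorem}

A threshold can be obtained by the subsampling method of \cite{pr}, without estimating $\Gamma$. Choose integers $m'\to\infty$ and $n'=o(m)$, with $n'=\lfloor(N+1)m'\rfloor$ if $N<\infty$ and $n'/m'\to\infty$ otherwise. In each window of $n'$ consecutive initial observations, compute the statistic with the first $m'$ as training data and the rest as monitoring data. For a level $\alpha_0\in(0,1)$, let $\hat c_m$ be the empirical $(1-\alpha_0)$-quantile of these values.

\begin{theorem}\label{thlevel}
For the full statistic, under Assumptions \ref{asW}--\ref{astrain}, $\hat c_m$ converges in probability to the $(1-\alpha_0)$-quantile of $T$. Under $H_0$, $P(T_m>\hat c_m)\to\alpha_0$.
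\end{theorem}

Both theorems are proved in Appendix 4.

\section{Power of the Test Statistic}

We consider two kinds of alternatives.

\begin{assumption}\label{asalt}
There are integers $k_m$ with $k_m/m\in I$ such that one of the following holds.

\noindent(a) The process follows $H_0$ up to a time $\nu_m\ge m$. After $\nu_m$, it has the law of a fixed stationary ergodic process whose $d$-dimensional CDF $F'$ differs from $F_0$. Moreover, $\sqrt m(k_m-\nu_m)/k_m\to\infty$.

\noindent(b) The law of the observations may depend on $m$ and need not be stationary after time $m$. Their mixing coefficients are bounded by a fixed summable sequence, and the CDFs $F_t$ of $V_t$ satisfy $(\sqrt m/k_m)\|\sum_{t=m+1}^{k_m}(F_t-F_0)\|\to\infty$.
\end{assumption}

If $N=\infty$, (a) allows every sequence of change points, by taking $k_m=2\nu_m$. If $N<\infty$, it only requires $((N+1)m-\nu_m)/\sqrt m\to\infty$. Part (b) covers gradual changes and changes whose size decreases with $m$. Neither part asks that the change be visible on a chosen grid, as Assumption 3(d) of \cite{la} does.

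\begin{theorem}\label{thpower}
Under Assumptions \ref{asW}--\ref{asalt}, the full statistic satisfies $T_m\to\infty$ in probability, and $P(T_m>\hat c_m)\to1$.
\end{theorem}

See Appendix 5 for the proof.

\section{Application to an Exogenous Variable with Persistent Regimes}

We now consider an exogenous variable that is occasionally frozen for a long period. Let $\{L_u\}_{u\in\mathbb Z}$ be i.i.d.\ copies of a nonnegative integer variable $L$ with $EL\le1/2$. Let $\{e_u\}$ be i.i.d.\ symmetric signs, independent of $\{L_u\}$. Define
\begin{equation}\label{regime}
u(t)=\min\{u\le t:u+L_u\ge t\},\qquad W_t=e_{u(t)},\qquad \log\frac{\mu_t}{1-\mu_t}=W_t.
\end{equation}
The minimum exists almost surely by the Borel--Cantelli lemma. We take $d=1$, and we use either the full statistic or a grid statistic with a grid point in $(0,1)$.

\begin{theorem}\label{thsharp}
In model (\ref{regime}), $\alpha_W(k)\le2E[L\one(L\ge k)]$. Under $H_0$, if $EL^2<\infty$, then (\ref{null}) holds. If $EL^2=\infty$, then $P(T_m>c)\to1$ for every $c$.
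\end{theorem}

The proof is given in Appendix 6. The theorem identifies the exact rate condition for the null limit.

\begin{corollary}
Let $(a_k)$ be positive and nonincreasing. The statistic $T_m$ converges in distribution under $H_0$ for every model (\ref{model}) with strictly stationary $\{W_t\}$ and $\alpha_W(k)\le a_k$ if and only if $\sum_ka_k<\infty$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thnull}. Suppose $\sum_ka_k=\infty$. By Cauchy condensation, $\min\{a_k,1/k\}$ is also nonsummable, so we may assume $a_k\le1/k$. Let $P(L=i)=(a_i-a_{i+1})/(2i)$ for $i\ge1$, and put the remaining mass at $0$. Then $E[L\one(L\ge k)]=a_k/2$. Hence $EL\le1/2$, $\alpha_W(k)\le a_k$, and $EL^2=\sum_ka_k/2=\infty$. Theorem \ref{thsharp} applies.
\end{proof}

For the scalar central limit theorem, counterexamples near this boundary are known \cite{dmr94,bradley97}. The example above places the failure inside the Beta model, for every nonsummable rate. It concerns the limit law of $T_m$, and it does not exclude tests with other normalizations.

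\section*{Appendix}
\subsection*{Appendix 1. Proof of Theorem \ref{thmodel}}

Put $\zeta_t=\varphi_0+\sum_j\phi_j^TW_{t-j}$, and choose $R$ with $P(\max_{1\le t\le p}|\zeta_t|\le R)>0$. If $|\zeta_t|\le R$, both shape parameters in (\ref{model}) lie in a fixed compact subset of $(0,\tau)$. The conditional law of $X_t$ is then a mixture that gives a fixed weight $\varepsilon\in(0,1)$ to $\mathrm{Beta}(\tau,\tau)$ and weight $1-\varepsilon$ to a residual law.

Let $U_t,U_t'$ be i.i.d.\ uniform variables independent of $\{W_t\}$. Call $t$ a \emph{reset} if $|\zeta_t|\le R$ and $U_t\le\varepsilon$. Generate $X_t$ as the $U_t'$-quantile of $\mathrm{Beta}(\tau,\tau)$ at a reset, of the residual law at other times with $|\zeta_t|\le R$, and of the law in (\ref{model}) otherwise. This recursion has the required transitions, and it forgets its starting values after $p$ consecutive resets. It is driven by $\xi_t=(\zeta_t,U_t,U_t')$, and $\alpha_\xi(k)\le\alpha_W(k-q)$ for $k>q$.

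Let $\beta_n$ be the probability that $\{1,\dots,n\}$ contains no $p$ consecutive resets. Since $\{\xi_t\}$ is mixing, it is ergodic, and $\beta_n\downarrow0$. Looking at the first and last thirds of an interval gives $\beta_{3n}\le\beta_n^2+\alpha_\xi(n)$. Once $\beta_n\le1/6$, it follows that
\[
\beta_{3n}+\beta_{3n+1}+\beta_{3n+2}\le\beta_n/2+3\alpha_\xi(n).
\]
Summing over $n$ up to a finite limit bounds the partial sums of $(\beta_n)$ uniformly. Hence $\sum_n\beta_n<\infty$.

Define $X_t$ by starting the recursion at any earlier run of $p$ resets. This gives a stationary solution that is a function of $\{\xi_s:s\le t\}$. The recursion started from fixed values at time $n$ agrees with it at all times $t\ge2n$, except with probability at most $\beta_n$. Therefore $\alpha_X(2n)\le\alpha_\xi(n)+2\beta_n$, and $\alpha_X$ is summable.

Any other solution can be realized after time $-n$ by the same recursion, from its own starting values. It then agrees with ours at all $t\ge0$, except with probability at most $\beta_n$. Letting $n\to\infty$ and shifting the origin proves uniqueness in law. \qed

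\subsection*{Appendix 2. A Deviation Inequality}

In Appendices 2 and 3, the hypotheses of Theorem \ref{themp} hold, $\alpha=\alpha_V$, and $C$ denotes constants depending only on $d$. We use the standard inequality
\begin{equation}\label{cov}
|\Cov(Y,Z)|\le4\alpha(\sigma(Y),\sigma(Z))\,\|Y\|_{L^\infty}\|Z\|_{L^\infty}.
\end{equation}
For a Borel set $A$ and an interval of integers $B$, write $P_0(A)=P(V_0\in A)$ and $K_B(A)=\sum_{t\in B}\one(V_t\in A)$. A \emph{slab of width $u$} is a set $\{v:y<v_a\le y+u\}$, where $1\le a\le d$.

By the probability integral transform, we may assume that $V_t\in(0,1]^d$ has uniform marginals. Applying an increasing homeomorphism of $[0,1]$ to each coordinate changes neither the mixing coefficients nor the conclusions of the theorem.

\begin{lemma}\label{scale}
These homeomorphisms can be chosen so that, for every Borel subset $A$ of a slab of width $u$ and every interval $B$,
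\begin{equation}\label{thin}
P_0(A)\le2u,\qquad \Var K_B(A)\le2\Lambda u|B|.
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$, define
\[
w_k(A)=\sup\{\Cov(f(V_0),g(V_k)):|f|\le\one_A,\ |g|\le\one_A\}.
\]
This set function is monotone, and $0\le w_k\le4\alpha(k)$ by (\ref{cov}). It is superadditive. Indeed, if $f_i,g_i$ are admissible for disjoint sets $A_i$, $i=1,2$, then $f_1\pm f_2$ and $g_1\pm g_2$ are admissible for $A_1\cup A_2$, and averaging over the common sign cancels the cross terms. For $A\subset A'$, replacing $f,g$ by $f\one_A,g\one_A$ shows that $w_k(A')\le w_k(A)+4P_0(A'\setminus A)$.

Let $w=P_0+2\sum_kw_k$. It is monotone and superadditive, $1\le w((0,1]^d)\le\Lambda$, and $\Var K_B(A)\le|B|w(A)$. The series converges uniformly, so
\[
\psi_a(y)=\frac12\Big(y+\frac{w(\{v:v_a\le y\})}{w((0,1]^d)}\Big)
\]
is an increasing homeomorphism of $[0,1]$. For $H=\{v:y<v_a\le z\}$, we have $P_0(H)\le2\{\psi_a(z)-\psi_a(y)\}$. Superadditivity gives $w(H)\le2\Lambda\{\psi_a(z)-\psi_a(y)\}$. Applying $\psi_a$ to coordinate $a$ proves the lemma.
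\end{proof}

From now on, we assume (\ref{thin}). The next bound does not depend on the number of variables.

\begin{lemma}\label{signs}
If finitely many $\mathcal G$-measurable variables satisfy $\sum_A|\eta_A|\le M$, then
\[
E\max_A|E(\eta_A\mid\mathcal H)-E\eta_A|\le4M\alpha(\mathcal G,\mathcal H).
\]
\end{lemma}

\begin{proof}
Fix signs $\epsilon_A$ and put $\eta=\sum_A\epsilon_A\eta_A$. Applying (\ref{cov}) to $\eta$ and the sign of $E(\eta\mid\mathcal H)-E\eta$ gives $E|E(\eta\mid\mathcal H)-E\eta|\le4M\alpha(\mathcal G,\mathcal H)$. Now average over independent symmetric signs, and use $\max_A|c_A|\le E_\epsilon|\sum_A\epsilon_Ac_A|$.
\end{proof}

Define
\[
M_n=\max_{k\le n}\|S_k\|,\qquad
\omega_n(J)=\max_{k\le n}\ \sup_{|x-y|_\infty\le2^{-J}}|S_k(x)-S_k(y)|,\qquad
\bar\alpha(b)=\sum_{j\ge0}(j+1)^{2d}\alpha(2^jb),
\]
where $x,y\in[0,1]^d$.

\begin{lemma}\label{key}
For all integers $n,b\ge1$ and $J\ge2$, and all $r\ge1$ and $\lambda>0$,
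\begin{equation}\label{dev}
P\Big(\omega_n(J)>CJ^{d+1}\Big(rb+2^{-J/2}\frac{\Lambda n}{b}\Big)+\lambda\Big)\le e^{-r}+CJ^{2d}\,\frac{n\bar\alpha(b)}{\lambda}.
\end{equation}
For $J=2$, the same bound holds with $M_n$ in place of $\omega_n(J)$.
\end{lemma}

\begin{proof}
\emph{Step 1: discarding crowded blocks.} For $j\ge0$, let $h_j=J+4j$. The \emph{$j$-slabs} are the $d2^{h_j}$ slabs in $(0,1]^d$ of width $2^{-h_j}$ whose endpoints are multiples of $2^{-h_j}$. A Borel subset of a $j$-slab is called \emph{$j$-thin}. The \emph{$j$-blocks} are the nonempty intersections of $\{1,\dots,n\}$ with the intervals $((l-1)2^jb,\,l2^jb]$, $l\ge1$.

A $j$-block $B$ is \emph{crowded} if $K_B(H)>2^{-j}b$ for some $j$-slab $H$. It is \emph{bad} if it contains a crowded $i$-block for some $i\le j$, and \emph{good} otherwise. This depends only on the observations in $B$. Let $G_j$ be the union of the good $j$-blocks. Then
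\[
\{1,\dots,n\}=G_0\supset G_1\supset\cdots,\qquad G_j=\emptyset\ \text{ when }2^{-j}b<1.
\]
For a $j$-block $B$ and a $j$-slab $H$, (\ref{thin}) gives $EK_B(H)\le2^{j+1-h_j}b\le2^{-j-1}b$. By Chebyshev's inequality and a union bound over slabs, $B$ is crowded with probability at most $8d\Lambda4^j|B|/b^2$. Summing over its sub-blocks and their levels yields
\begin{equation}\label{bad}
P(B\text{ is bad})\le C\Lambda4^j|B|/b^2.
\end{equation}

Now let $B$ be an $i$-block with $i\in\{j,j+1\}$, let $A$ be $j$-thin, and put $Y_B(A)=\one(B\text{ good})K_B(A)$. A good $B$ consists of at most two uncrowded $j$-blocks, so
\begin{equation}\label{bounded}
0\le Y_B(A)\le2^{1-j}b.
\end{equation}
Using (\ref{thin}), (\ref{bad}), $|B|\le2^{j+1}b$ and $16^j\le2^{h_j}$, we obtain
\begin{equation}\label{var}
\begin{aligned}
\Var Y_B(A)&\le E\{Y_B(A)-|B|P_0(A)\}^2\\
&\le\Var K_B(A)+|B|^2P_0(A)^2P(B\text{ bad})\le C\Lambda2^{-h_j}|B|.
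\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, the discarded count satisfies
\begin{equation}\label{lost}
\begin{aligned}
E[\one(B\text{ bad})K_B(A)]&\le\{P(B\text{ bad})\Var K_B(A)\}^{1/2}+P(B\text{ bad})|B|P_0(A)\\
&\le C\big(2^{j-h_j/2}+2^{3j-h_j}\big)\frac{\Lambda|B|}{b}\le C2^{-j-J/2}\frac{\Lambda|B|}{b}.
\end{aligned}
\end{equation}

\emph{Step 2: one level.} Put
\[
S_k^{(i)}(A)=\sum_{t=1}^k\{\one(t\in G_i,V_t\in A)-P(t\in G_i,V_t\in A)\}.
\]
Let $\mathcal D_j$ be the family of $j$-thin boxes whose sides are dyadic intervals $((l-1)2^{-h},l2^{-h}]$ with $0\le h\le h_{j+1}$. It contains the $j$-slabs and has at most $2^{d(h_{j+1}+1)}$ members. There are at most $(h_{j+1}+1)^d$ \emph{shapes}, that is, vectors of side lengths. Boxes of the same shape are disjoint. We bound
\[
\Delta_j=\max\{|S_k^{(i)}(A)|:k\le n,\ i\in\{j,j+1\},\ A\in\mathcal D_j\}.
\]

Fix $i\in\{j,j+1\}$ and $\theta=\pm2^{j-1}/b$. Let $B_1,B_2,\dots$ list either the odd-numbered or the even-numbered $i$-blocks. Let $\mathcal H_l$ be generated by the observations in $B_1,\dots,B_l$, with $\mathcal H_0$ trivial. For $A\in\mathcal D_j$, put
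\[
\bar Y_l(A)=Y_{B_l}(A)-EY_{B_l}(A),\qquad Z_l(A)=e^{\theta\bar Y_l(A)}.
\]
By (\ref{bounded}), $|\theta\bar Y_l(A)|\le1$, and hence $EZ_l(A)\le1+\theta^2\Var Y_{B_l}(A)$. Since $ze^{1-z}\le1$, the products
\[
\prod_{l\le u}Z_l(A)\exp\{1-E(Z_l(A)\mid\mathcal H_{l-1})\},\qquad u\ge0,
\]
form a nonnegative supermartingale starting at one. For any $\ell_j>0$, it stays below $e^{\ell_j}$ except with probability at most $e^{-\ell_j}$. In that case, for all $u$,
\begin{equation}\label{ville}
\theta\sum_{l\le u}\bar Y_l(A)\le\ell_j+\theta^2\sum_l\Var Y_{B_l}(A)+\sum_l|E(Z_l(A)\mid\mathcal H_{l-1})-EZ_l(A)|.
\end{equation}
Take $\ell_j=r+\{d(h_{j+1}+1)+j+4\}\log2$, so that $\ell_j\le Crh_j$. Outside an event $\mathcal N$ of probability at most $\sum_j2^{-j-1}e^{-r}=e^{-r}$, (\ref{ville}) holds for all $j$ and $A\in\mathcal D_j$, both values of $i$, both parities and both signs.

To handle the last term in (\ref{ville}), put $\eta_A=Z_l(A)-e^{-\theta EY_{B_l}(A)}$. The mean value theorem on $[-1,1]$ gives $|\eta_A|\le e|\theta|K_{B_l}(A)$. Summing over the boxes of one shape, we get $\sum_A|\eta_A|\le e|\theta||B_l|$. Successive blocks in our list are separated by at least $2^jb$ time points. Lemma \ref{signs} therefore gives, for each shape,
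\[
E\max_A|E(Z_l(A)\mid\mathcal H_{l-1})-EZ_l(A)|\le4e|\theta||B_l|\alpha(2^jb).
\]
Let $\mathcal E_j$ be the sum of these maxima, divided by $|\theta|$, over all $l$, shapes, parities, signs and values of $i$. Then
\begin{equation}\label{err}
E\mathcal E_j\le Ch_j^d\,n\,\alpha(2^jb).
\end{equation}
The sum $S_k^{(i)}(A)$ consists of complete blocks of the two parities and at most one partial block. By (\ref{bounded}), the partial block contributes at most $2^{1-j}b$ in absolute value. Dividing (\ref{ville}) by $|\theta|$ and using (\ref{var}), we find that outside $\mathcal N$,
\begin{equation}\label{level}
\Delta_j\le C2^{-j}\Big(rbh_j+2^{-J}\frac{\Lambda n}{b}\Big)+\mathcal E_j\qquad\text{for all }j\ge0.
\end{equation}

\emph{Step 3: chaining.} Write $O(x)=\prod_a(0,x_a]$. Let $\pi_jx$ be obtained by rounding each coordinate of $x$ down to a multiple of $2^{-h_j}$, and put $A_j=O(x)\setminus O(\pi_jx)$. These sets decrease in $j$. Since $G_0=\{1,\dots,n\}$ and $G_j$ is eventually empty, telescoping $S_k^{(j)}(A_j)$ gives
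\begin{equation}\label{chain}
S_k(x)-S_k(\pi_0x)=\sum_{j\ge0}\Big[S_k^{(j+1)}(A_j\setminus A_{j+1})+\big(S_k^{(j)}-S_k^{(j+1)}\big)(A_j)\Big].
\end{equation}

Changing one coordinate at a time splits $A_j\setminus A_{j+1}=O(\pi_{j+1}x)\setminus O(\pi_jx)$ into at most $d$ boxes, each of them $j$-thin. By binary expansion, each side of such a box is a disjoint union of at most $h_{j+1}$ dyadic intervals of length at least $2^{-h_{j+1}}$. The first term in the bracket is thus at most $dh_{j+1}^d\Delta_j$ in absolute value.

For the second term, let $K'(A)$ count the times $t\le k$ with $t\in G_j\setminus G_{j+1}$ and $V_t\in A$. The term equals $K'(A_j)-EK'(A_j)$. The set $A_j$ is covered by at most $d$ of the $j$-slabs. For each of these slabs $H$, we have $|K'(H)-EK'(H)|\le2\Delta_j$. Summing (\ref{lost}) over the $(j+1)$-blocks bounds $EK'(H)$. Hence
\[
|K'(A_j)-EK'(A_j)|\le\sum_H\{K'(H)+EK'(H)\}\le2d\Delta_j+C2^{-j-J/2}\frac{\Lambda n}{b}.
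\]

If $|x-y|_\infty\le2^{-J}$, then $\pi_0x$ and $\pi_0y$ differ by at most one grid step in each coordinate. The same splitting gives $|S_k(\pi_0x)-S_k(\pi_0y)|\le dJ^d\Delta_0$. Together with (\ref{chain}), this shows that
\[
\omega_n(J)\le C\sum_{j\ge0}h_j^d\Delta_j+C2^{-J/2}\frac{\Lambda n}{b}.
\]
Insert (\ref{level}) and use $h_j\le2J(j+1)$. By (\ref{err}), the remaining random term $C\sum_jh_j^d\mathcal E_j$ has mean at most $CJ^{2d}n\bar\alpha(b)$. Markov's inequality proves (\ref{dev}).

Finally, for $J=2$, the set $O(\pi_0x)$ is a disjoint union of at most $4^d$ cubes in $\mathcal D_0$. So $|S_k(\pi_0x)|\le4^d\Delta_0$, and the same argument bounds $M_n$.
\end{proof}

\subsection*{Appendix 3. Proof of Theorem \ref{themp}}

Since $\alpha$ is nonincreasing, $\sum_{b\ge1}\alpha(2^jb)\le2^{-j}\sum_k\alpha(k)$. Thus $\bar\alpha$ is nonincreasing and $\sum_b\bar\alpha(b)\le C\Lambda$. In particular, $b\bar\alpha(b)\le C\Lambda$ and $b\bar\alpha(b)\to0$.

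(a) Put $Q(u)=P(M_n>u)$. Apply Lemma \ref{key} with $J=2$, $r=6$, $b=\lceil\sqrt{\Lambda n}\rceil$, and $\lambda$ a large multiple of $\sqrt{\Lambda n}$. This gives an integer $b_0\le C\sqrt{\Lambda n}$ with $Q(b_0)\le1/96$.

We pass to the second moment by the first-passage argument of \cite{hj}. Fix an integer $b\ge1$. Let $E_l$ be the event that $\|S_k\|$ first exceeds $b$ at a time $k\le n$ in $((l-1)b,lb]$. Each summand has norm at most one, so on $E_l$ we have $\|S_k\|\le3b$ for all $k\le(l+1)b$. If also $M_n>4b$, then $(l+1)b<n$ and
\[
\max_{(l+1)b<k\le n}\|S_k-S_{(l+1)b}\|>b.
\]
This last event has probability at most $Q(b)$, and it is separated from $E_l$ by $b$ time points. Summing over $l$ gives
\[
Q(4b)\le Q(b)^2+\frac nb\alpha(b).
\]
Since $\sum_{b\ge1}bQ(b)\le EM_n^2$, it follows that
\[
EM_n^2\le16+48\sum_{b\ge1}bQ(4b)\le16+48b_0^2+\tfrac12EM_n^2+48n\sum_b\alpha(b).
\]
As $M_n\le n$, we may rearrange, and (a) follows.

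(b) Fix $J$. In Lemma \ref{key}, take $r=J$, $\lambda=2^{-J/4}\sqrt n$ and $b=\lceil\lambda\rceil$. Then $n\bar\alpha(b)/\lambda\le2^{J/2}b\bar\alpha(b)\to0$, so
\begin{equation}\label{tight}
\limsup_{n\to\infty}P\big(\omega_n(J)>C\Lambda J^{d+2}2^{-J/4}\sqrt n\big)\le e^{-J}.
\end{equation}
On any finite set of points $x$, the vector process $\B_m(\cdot,x)$ converges to a Brownian motion with covariance $\Gamma$. Indeed, Proposition \ref{scalar}, applied to linear combinations, gives tightness and the Gaussian law of each increment. The increments of any limit are independent by mixing. Combining this with (\ref{tight}) for $n=\lceil Rm\rceil$, and letting $J\to\infty$, shows that $\B_m$ is asymptotically uniformly equicontinuous in probability on $[0,R]\times[0,1]^d$. Together with the finite-dimensional convergence, this proves (b); see \cite[Section 1.5]{vdvw}. The coordinate transformations of Appendix 2 are uniformly continuous, so the statement on paths also holds in the original scale.

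(c) Fix $J$. For large $i$, let $n_i=2^i$ and $v_i=\log\log n_i$. In Lemma \ref{key}, take $n=n_i$, $r=2v_i$, $b=b_i=\lceil2^{-J/4}\sqrt{n_i/v_i}\rceil$ and $\lambda=2^{-J/4}\sqrt{n_iv_i}$. The right side of (\ref{dev}) is at most
\[
(i\log2)^{-2}+CJ^{2d}2^{J/2}b_i\bar\alpha(b_i).
\]
This is summable in $i$, because $b_{i+1}/b_i\to\sqrt2$ and $\bar\alpha$ is nonincreasing and summable. By the Borel--Cantelli lemma and monotonicity in $n$,
\[
\limsup_n\frac{\omega_n(J)}{\sqrt{n\log\log n}}\le C\Lambda J^{d+1}2^{-J/4}\quad\text{almost surely}.
\]
Apply Proposition \ref{scalar} on the grid of mesh $2^{-J}$ and let $J\to\infty$ to get the upper bound in (c). The lower bound follows from Proposition \ref{scalar} at a sequence of points along which $\Gamma(x,x)$ approaches its supremum. \qed

\subsection*{Appendix 4. Proofs of Theorems \ref{thnull} and \ref{thlevel}}

\begin{proof}[Proof of Theorem \ref{thnull}]
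The variable $X_t$ has a density, and $\alpha_V(k)\le\alpha_X(k-d+1)$ for $k\ge d$. By Theorem \ref{thmodel}, Theorem \ref{themp} applies. Constants may now depend on $\Lambda,N,\gamma$ and $\delta$. For $s=k/m\in I$, write
\begin{equation}\label{split}
\rho(s)D_m(s,x)=\rho(s)\{\B_m(s,x)-\B_m(1,x)\}-(s-1)\rho(s)\B_m(1,x).
\end{equation}
Extend this process to $I$ by replacing $s$ with $\lfloor ms\rfloor/m$, with value zero when $\lfloor ms\rfloor=m$. The function $(s-1)\rho(s)$ is bounded, is uniformly continuous, and tends to zero as $s\downarrow1$.

For small $\varepsilon>0$, let $\chi_\varepsilon$ be a continuous function with values in $[0,1]$, equal to one on $[1+\varepsilon,1/\varepsilon]$, and with compact support in $(1,\infty)$. If the first term in (\ref{split}) is multiplied by $\chi_\varepsilon(s)$, the resulting process converges weakly, by Theorem \ref{themp}(b) and continuous mapping.

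It remains to bound the part removed. For $l\in\mathbb Z$, Theorem \ref{themp}(a) and stationarity give
\[
E\sup_{0<s-1\le2^l}\|\B_m(s,\cdot)-\B_m(1,\cdot)\|\le C2^{l/2}.
\]
For $s\in I$ with $2^{l-1}<s-1\le2^l$, we have $\rho(s)\le C2^{-\gamma l}$ if $l\le0$, and $\rho(s)\le C2^{-l}$ if $l>0$. Summing over the ranges that meet $\{\chi_\varepsilon<1\}$, we see that the removed part has expected supremum at most $C\varepsilon^{1/2-\gamma}$, uniformly in $m$. The same bounds hold for $\B_C$, by the portmanteau theorem. Letting $\varepsilon\to0$ shows that (\ref{split}) converges weakly in $\ell^\infty(I\times\mathbb R^d)$ to $\rho D_C$. This limit is a tight centered Gaussian element with uniformly continuous paths. Continuous mapping gives $T_m\to T$ in distribution, also with consistent estimators of $\bm x$ and $\bm A$.

Finally, $T$ is a continuous seminorm of $\rho D_C$. A tight centered Gaussian law has the origin in its support and is log-concave \cite{borell}. Hence $\log P(T\le c)$ is finite and concave on $(0,\infty)$, and every $c>0$ is a continuity point.
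\end{proof}

\begin{proof}[Proof of Theorem \ref{thlevel}]
We first show that $\Gamma$ is not identically zero. Partition $(0,1]^d$ along the first coordinate into $l$ slabs $H_1,\dots,H_l$ of probability $1/l$. By the superadditivity of $w_k$ in Lemma \ref{scale},
\[
\sum_i\Cov(\one_{H_i}(V_0),\one_{H_i}(V_k))\ge-\min\{1/l,4\alpha_V(k)\}.
\]
The long-run variances of the $\one_{H_i}(V_t)$ therefore sum to at least $1-1/l-2\sum_k\min\{1/l,4\alpha_V(k)\}$, which is positive for large $l$. Each $H_i$ is a difference of two sets $O(x)$, so $\Gamma(x,x)>0$ for some $x$.

Thus $T$ dominates the absolute value of a nondegenerate normal variable. Its CDF vanishes at zero and is everywhere less than one. By log-concavity, it is continuous and strictly increasing on $[0,\infty)$.

The statistic of a single window converges in distribution to $T$. For $N<\infty$, this is Theorem \ref{thnull}. For $N=\infty$, the window statistic eventually lies between the statistic with any fixed finite horizon and the open-end statistic, and we let that horizon increase. Each window has length $n'$ and $\alpha_V$ is summable, so the empirical CDF of the window statistics has variance $O(n'/m)$ at each point. It therefore converges in probability to the CDF of $T$, and $\hat c_m$ converges to the quantile. The last claim follows from (\ref{null}).
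\end{proof}

\subsection*{Appendix 5. Proof of Theorem \ref{thpower}}

Since $\rho(s)\ge1/s$, for every $x$ we have
\begin{equation}\label{lower}
T_m\ge|\Psi_m(x)|,\qquad \Psi_m(x)=\sqrt m\{\hat F_{1:k_m}(x)-\hat F_{1:m}(x)\}.
\end{equation}
Under Assumption \ref{asalt}(a), fix $x$ with $F'(x)\ne F_0(x)$. By (\ref{cov}), both $S_m(x)/\sqrt m$ and $\sqrt mS_{\nu_m}(x)/k_m$ are $O_P(1)$. At most $d-1$ vectors straddle the change, and $k_m-\nu_m\to\infty$. The ergodic theorem gives
\[
\Psi_m(x)=\frac{\sqrt m(k_m-\nu_m)}{k_m}\{F'(x)-F_0(x)+o_P(1)\}+O_P(1),
\]
which diverges in probability. Under Assumption \ref{asalt}(b), there are points $x_m$ with $|E\Psi_m(x_m)|\to\infty$, while $\Var\Psi_m(x_m)$ is bounded by (\ref{cov}). In both cases $T_m\to\infty$ in probability. By Theorem \ref{thlevel}, $\hat c_m=O_P(1)$. \qed

\subsection*{Appendix 6. Proof of Theorem \ref{thsharp}}

For $k\ge1$,
\begin{equation}\label{cover}
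P(u+L_u\ge k\text{ for some }u\le0)\le\sum_{i\ge k}P(L\ge i)\le E[L\one(L\ge k)].
\end{equation}
Outside this event, $\{W_t:t\ge k\}$ coincides with a function of $\{(L_u,e_u):u\ge1\}$, which is independent of $\{W_t:t\le0\}$. This proves the bound on $\alpha_W(k)$. Its sum over $k$ is $2EL^2$, so Theorem \ref{thnull} applies if $EL^2<\infty$.

Suppose $EL^2=\infty$. Fix $s\in I$ and $x\in(0,1)$, where $x$ is a grid point in the case of the grid statistic. Let $k_m=\lfloor sm\rfloor$. Inequality (\ref{lower}) holds for the grid statistic up to a positive factor, because $\bm A$ is positive definite. It therefore suffices to show that $|\Psi_m(x)|\to\infty$ in probability.

Given $\{W_t\}$, the $X_t$ are independent, with conditional CDF $F_0(x)+\kappa W_t$ at $x$. Here $\kappa\ne0$, since the two Beta laws have a strictly monotone likelihood ratio. Thus
\[
\Psi_m(x)=\kappa\Xi_m+O_P(1),\qquad \Xi_m=\sqrt m\Big(\frac1{k_m}\sum_{t=1}^{k_m}W_t-\frac1m\sum_{t=1}^mW_t\Big).
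\]
Call a time $i$ \emph{free} if $u(i)=i$. This event is independent of $L_i$, and it has probability at least $1/2$ by (\ref{cover}). For a free $i$, we have $\{t:u(t)=i\}=\{i,\dots,i+L_i\}$. Fix an integer $R\ge1$, and let $\mathcal S_m$ be the set of free times $i\in[1,m-R]$ with $L_i\le R$. By the ergodic theorem, almost surely,
\[
\frac1m\sum_{i\in\mathcal S_m}(L_i+1)^2\to v_R\ge\tfrac12E[(L+1)^2\one(L\le R)].
\]
Condition on all the $L_i$ and on the signs $e_i$ with $i\notin\mathcal S_m$. Then $\Xi_m$ is a constant plus
\[
-\Big(1-\frac m{k_m}\Big)\frac1{\sqrt m}\sum_{i\in\mathcal S_m}e_i(L_i+1).
\]
The terms $e_i(L_i+1)$ are independent and bounded. By the Lindeberg theorem, the conditional CDF of this expression converges uniformly to the centered normal CDF with variance $(1-1/s)^2v_R$. Consequently, for every $c>0$,
\[
\limsup_{m\to\infty}P(|\Xi_m|\le c)\le\frac{c}{(1-1/s)\sqrt{v_R}}.
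\]
Since $v_R\to\infty$ as $R\to\infty$, we conclude that $|\Xi_m|\to\infty$ in probability. \qed

\end{document}
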